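# Modular Concept Learning with Hidden Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular concept learning reduces the learning of a concept to the learning of its components, provided that one is told what the components are. We remove this proviso. We give a polynomial-time algorithm that uses membership queries to factor an arbitrary Boolean concept into its hidden components, with error $\epsilon$ under any product distribution. It follows that query learnability under product distributions is closed under read-once composition, of unknown shape and any depth, for every class of components closed under restriction, renaming and negation. For example, read-once networks whose gates are arbitrary DNF formulas are learnable in polynomial time. We also determine when exact factoring from membership and equivalence queries is tractable. It takes polynomially many queries if and only if the component class contains all-equal functions of only finitely many arities.

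## 1 Introduction

In inductive synthesis, a program or invariant is constructed by questioning an oracle about its behavior. Such targets are usually assembled from smaller parts, and a good learner may already exist for each kind of part. Caulfield and Seshia [1] asked when those learners can be reused as black boxes. For cross-products, they showed that membership queries and one positive example are enough to simulate an oracle for each component.

Their learner is told which variables belong to which component, and that the components are joined by one conjunction. An oracle for an unfamiliar system reveals neither fact. In this paper the components form a hidden tree, in which each reads some variables and the output bits of some other components. The target is thus a *read-once formula* whose gates are arbitrary concepts of unbounded fan-in. We ask whether a learner for single gates is enough to learn the formula.

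Our main result is that, under product distributions, it always is. Theorem 1 factors any Boolean concept, up to error $\epsilon$, into gates that are restrictions of its true components. The algorithm assumes nothing about those components. Theorem 3 then learns the concept with fewer than $n$ runs of the gate learner. For exact factoring, we show that there is a single obstruction. If the largest all-equal function in the gate class has $c\ge3$ inputs, then $n^{\Theta(c)}$ queries are necessary and sufficient (Theorem 2).

The decomposition we seek goes back to Ashenhurst [3]. Recognizing one of its parts is coNP-complete even when the function is given explicitly [4]. Read-once formulas have been learned one basis at a time. There are exact learners for AND, OR and NOT [5], unweighted thresholds [6], modular gates [7], and symmetric or constant fan-in gates [8]. There are PAC-learners for weighted thresholds [9] and, without queries but under product distributions, for AND, OR and NOT [10]. The closest general result we know is that of Bshouty, Hancock and Hellerstein [8]. It starts from a learner for *formulas* over a suitable basis and adds gates of constant fan-in. Hidden partitions have also been studied for sums of functions [11] and for parallel automata [12].

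| Query | Oracle definition for target $f$ |
|---|---|
| Membership | Given $x$, return $f(x)$ |
| Equivalence | Given $H$, return 'yes' if $H=f$, and otherwise some $x$ with $H(x)\ne f(x)$ |
| Example | Return $(x,f(x))$ for $x$ drawn from a distribution $\mu$ |

*Table 1. The queries used in this paper; see [2].*

### 1.1 A Motivating Example

Suppose a system has two groups of $c\ge 3$ replicas, and accepts when the replicas within each group agree. The groups are unknown. A learner guesses that $M=\{x_1,x_2\}$, which happens to lie in the first group, is a component.

When all other variables are $0$, the system computes NOR on $M$. When they are all $1$, it computes AND. So $M$ does not act through one bit, and the learner should enlarge it. However, the two settings differ everywhere. Any mixture of them that splits the remaining variables of a group is rejected, whatever is assigned to $M$. The learner cannot tell which variable to add.

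Section 6 shows that this difficulty arises only when a gate contains an agreement test of this kind. Under a product distribution it can always be avoided. Either the settings in which $M$ matters are rare, and can be ignored, or they can be sampled. In the second case we form a ratio of two probabilities in which the effect of all other components cancels exactly.

## 2 Notation

A *concept* is a function $f:\{0,1\}^V\to\{0,1\}$. The target has $n=|V|\ge2$ variables. We write $x_M$ for the part of $x$ on $M\subseteq V$, and $x\oplus S$ for $x$ with the variables in $S$ flipped. A *context* for $M$ is an assignment $y$ to $V\setminus M$. It defines the *projection* $f_y(p):=f(p,y)$ on $\{0,1\}^M$.

A *fragment* of $g$ is any concept obtained from $g$ by fixing inputs, renaming them injectively, negating inputs or the output, and adding ignored inputs. A *gate class* $C$ is a set of concepts closed under fragments, with a size measure that fragments do not increase.

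A *read-once formula* is a rooted tree with one leaf per variable and a concept, its gate, at each internal node. The concepts computed by such formulas with gates in $C$ form a gate class $\mathrm{RO}(C)$. The size of a formula is that of its largest gate. Learners are given a size bound $s$ and may output any circuit.

A set $K\subseteq V$ is a *module* of $f$ if $f(x)=F(h(x_K),x_{V\setminus K})$ for some concepts $F$ and $h$.

A *contraction* of $f$ consists of a set $M$ with $|M|\ge 2$, a context $y$, a variable $i\in M$, and assignments $a^0,a^1\in\{0,1\}^M$ that agree outside $i$. Its *gate* is $g:=f_y$. Its *quotient* $f'$ is the projection of $f$ that fixes $M\setminus\{i\}$ as in $a^0$. It sends $x$ to the input $\pi(x)$ of $f'$ that gives $i$ the value $a^{g(x_M)}_i$ and agrees with $x$ outside $M$. Thus
$$f'(\pi(x))=f\big(a^{g(x_M)},\,x_{V\setminus M}\big).$$
The contraction is *correct at* $x$ if this value equals $f(x)$.

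A *factorization* starts with a projection $f_0$ of $f$ that fixes some variables, possibly none, to $0$. It applies contractions $f_0\to f_1\to\dots\to f_m$ until at most one variable remains. We write $V_t$ for the variables of $f_t$, and $M_t,g_t,\pi_t$ for the data of its contraction. The *trace* of $x$ is given by $x^0:=x_{V_0}$ and $x^{t+1}:=\pi_t(x^t)$. The factorization computes $H(x):=f_m(x^m)$.

Apart from unary maps, $H$ is a read-once formula with gates $g_0,\dots,g_{m-1}$. It can be evaluated with at most $n$ membership queries to $f$. The factorization is *faithful* if, for every read-once formula $T$ computing $f$, each $g_t$ is a fragment of a gate of $T$. Faithfulness is what allows a gate learner to be run on each $g_t$. Our question is the following.

> How many queries are needed to find a faithful factorization that equals, or approximates, the target?

Two facts follow directly from the definitions.

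**Observation 1.** *The variables below any node of a read-once formula for $f$ form a module of $f$. If $K$ is a module of $f$ and $f'$ is a projection of $f$ with variables $V'$, then $K\cap V'$ is a module of $f'$.*

## 3 A Simple Lower Bound

Let $\mathrm{AE}_d$ be the *all-equal* function, which accepts only $0^d$ and $1^d$. The *stride* of a concept is the largest $d$ for which $\mathrm{AE}_d$ is one of its fragments. We first show that gates of large stride make exact factoring expensive. Equivalence queries here take factorizations as hypotheses.

**Proposition 1.** *Let $c\ge3$, and let $n\ge 2c$ be a multiple of $c$. Let $f$ be the conjunction of $\mathrm{AE}_c$ over the blocks of a uniformly random partition of $V$ into sets of size $c$. Against a suitable oracle, any algorithm making at most $q$ membership and equivalence queries finds a faithful factorization with $H=f$ with probability at most $6(n+1)(q+1)(c/n)^{c-1}$.*

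*Proof.* Fix the algorithm's coins and treat its output as one more equivalence query. First run it on the target $\mathrm{AE}_n$, answering equivalence queries as follows.

If $M_0=V$, then $H$ is a unary function of the target. Evaluate $H$ at $0^n$ and at one nonconstant point. Return a counterexample if one is found, and 'yes' otherwise.

In every other case, the query exhibits a module $M$ of $H$ with $2\le|M|<n$. This is $M_0$ if $V_0=V$, and otherwise any pair containing a variable outside $V_0$. Consider the assignments to $M$ given by all zeros, all ones, and one mixed string. Combine them with the all-zero and all-one contexts. The resulting $3\times2$ table has three distinct rows for $\mathrm{AE}_n$, and at most two for $H$. Return a point where the tables differ.

This run inspects the target at no more than $6(n+1)(q+1)$ points, none of which depends on the partition. If $f$ agrees with $\mathrm{AE}_n$ on all of them, the same answers are legal for $f$. The output then either differs from $f$ or has $g_0=f$. In the latter case it is not faithful, since $f$ depends on more than $c$ variables.

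The two targets differ at $x$ only if the ones of $x$ form a union of $j$ blocks, with $0<j<n/c$. For a fixed $x$, this has probability at most
$$\binom{n/c}{j}\Big/\binom{n}{jc}\le\binom{n/c}{j}^{1-c}\le (c/n)^{c-1}.$$
A union bound completes the proof. ∎

## 4 Choosing What to Contract

Both of our algorithms store *rules* $(i,j\to l)$ on triples of distinct variables. A rule is *valid* if every module of $f$ containing $i$ and $j$ also contains $l$. Closing pairs under such rules is a standard way to find modules in graphs [14]. Here the rules have to be discovered by queries.

Let $f'$ be a projection of $f$ with variables $V'$, where $|V'|\ge2$. A set $M\subseteq V'$ is *closed* if every stored rule $(i,j\to l)$ with $i,j\in M$ and $l\in V'$ has $l\in M$. It is *tight* if it is a smallest closed set with at least two elements. A tight set can be found by computing the closure of each pair. A variable $l\in V'\setminus M$ is *forced* if it lies in every module of $f'$ that contains $M$.

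**Proposition 2.** *Suppose all stored rules are valid and $M$ is tight.*

1. *For every context $y$ and every read-once formula $T$ for $f$, the concept $f'_y$ is a fragment of a gate of $T$.*
2. *If $l$ is forced and $i,j\in M$ are distinct, then $(i,j\to l)$ is valid and is not yet stored.*

*Proof.* Let $K$ be a module of $f$ with $|K\cap M|\ge2$. By validity, $K\cap M$ is closed, so $M\subseteq K$.

For the first claim, let $v$ be the lowest node of $T$ with all of $M$ below it. By the preceding paragraph and Observation 1, the subtree of each child of $v$ contains at most one variable of $M$. Fix all variables outside $M$. Each child of $v$ now computes a constant or a literal, and the literals use distinct variables. The path from $v$ to the root applies a unary function. The result is a fragment of the gate at $v$.

For the second claim, let $K$ be a module of $f$ containing $i$ and $j$. Then $K\cap V'$ is a module of $f'$ containing $M$, so it contains $l$. The rule is new because $M$ is closed. ∎

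There are fewer than $n^3$ rules. It therefore suffices to show that a set $M$ can either be contracted or made to yield a forced variable.

Fix a triple $P=(p_1,p_2,p_3)$ of assignments to $M$. A context $y$ is *live* if the three bits $f(p_k,y)$ are not all equal. Its *type* is then the index of the bit that differs from the other two. We call $(P,y,y')$ a *conflict* if $y$ and $y'$ are live and have different types. Equivalently, the three pairs $(f(p_k,y),f(p_k,y'))$ are distinct.

**Observation 2.** *Let $K\supseteq M$ be a module, with $f(x)=F(h(x_K),x_{V\setminus K})$. Write $y=(u,w)$, with $u$ on $K\setminus M$ and $w$ on $V\setminus K$. Then $y$ is live if and only if the bits $h(p_k,u)$ are not all equal and $F(0,w)\ne F(1,w)$. The type of a live context depends only on $u$.*

**Observation 3.** *Suppose a contraction has $f(a^b,y)=b$ for $b=0,1$, and is incorrect at $(z,y')$. Then $((a^0,a^1,z),y,y')$ is a conflict.*

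To see the latter, let $b=f(z,y)$. In context $y$, the exceptional assignment is $a^{1-b}$. In context $y'$ we have $f(z,y')\ne f(a^b,y')$, so the exceptional assignment is $z$ or $a^b$.

## 5 Factoring Under Product Distributions

In this section $f$ is an arbitrary concept and $\mu$ is a product distribution, accessed through examples. The biases of $\mu$ are unknown and unrestricted. For a triple $P$, let $\alpha(P)$ be the probability that $(P,y,y')$ is a conflict when $y$ and $y'$ are drawn independently from $\mu$.

The next proposition is the central step. Like the junta test of [15], it resamples sets of variables. The influence of a set is not enough for our purpose, since variables outside a module also affect whether a context is live. We use a conditional probability that those variables cannot change.

**Proposition 3.** *Given $M$ and a triple with $\alpha(P)\ge\gamma>0$, one can find a forced variable with probability $1-\delta$ in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$.*

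*Proof.* List $V\setminus M$ as $l_1,\dots,l_r$. For $0\le j\le r$, draw $y$ from $\mu$ and obtain $y'$ by resampling $l_1,\dots,l_j$. Define
$$\alpha_j:=\Pr[(P,y,y')\text{ is a conflict}],\qquad \beta_j:=\Pr[y\text{ and }y'\text{ are live}],\qquad \rho_j:=\alpha_j/\beta_j .$$
Given their common part $z$, the two contexts are independent and identically distributed. Hence
$$\beta_j=\mathbb E_z\big[\Pr[y\text{ is live}\mid z]^2\big]\ge\Pr[y\text{ is live}]^2=\beta_r\ge\alpha_r\ge\gamma .$$
So every $\rho_j$ can be estimated to within $\gamma/(5n)$ in the stated time. Return the variable $l_j$ with the largest estimate of $\rho_j-\rho_{j-1}$. Since $\rho_0=0$ and $\rho_r\ge\gamma$, that estimate is at least $3\gamma/(5n)$. Therefore $\rho_j\ne\rho_{j-1}$ for the returned variable.

Let $K\supseteq M$ be any module. Write $y=(u,w)$ and $y'=(u',w')$ as in Observation 2. Since $\mu$ is a product distribution, $(u,u')$ is independent of $(w,w')$. Both $\alpha_j$ and $\beta_j$ are therefore the probability of an event about $(u,u')$, multiplied by the same factor
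$$\Pr[F(0,w)\ne F(1,w)\text{ and }F(0,w')\ne F(1,w')].$$
This factor cancels, so $\rho_j$ depends only on the distribution of $(u,u')$. If $l_j\notin K$, that distribution is the same for $j-1$ and $j$, which gives $\rho_j=\rho_{j-1}$. Thus the returned variable lies in $K$. ∎

The *error* of a contraction is the probability that it is incorrect at $x\sim\mu$.

**Proposition 4.** *Given $M$ with $|M|\ge2$ and $\eta\in(0,1)$, one can find either a contraction of $M$ with error at most $4\eta$ or a forced variable, with probability $1-\delta$ in time $\mathrm{poly}(n,1/\eta,\log(1/\delta))$.*

*Proof.* A trial independently draws assignments $p,q,z$ to $M$ and a context $y$ from $\mu$, together with a uniform $k\in\{1,\dots,|M|\}$. Let $p^j$ agree with $q$ on the first $j$ variables of $M$ and with $p$ on the others. Put $P_j:=(p^{j-1},p^j,z)$. The trial produces up to three candidates.

- (A) The contraction with context $y$ and $a^0=a^1=p$.
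- (B) If $f(p,y)\ne f(q,y)$, take the first $j$ with $f(p^{j-1},y)\ne f(p^j,y)$. Form the contraction with context $y$ and $\{a^0,a^1\}=\{p^{j-1},p^j\}$, labelled so that $f(a^b,y)=b$.
- (C) The triple $P_k$.

Set $\gamma:=\eta^2/(2n)$. Call a contraction good if its error is at most $2\eta$, and a triple $P$ good if $\alpha(P)\ge\gamma$. We show that a trial has a good candidate with probability at least $\gamma$. Let $\lambda:=\Pr[f(p,y)\ne f(q,y)]$.

Suppose $\lambda\le\eta$. The expected error of (A) is $\lambda$, so (A) is good with probability at least $1/2$.

Suppose $\mathbb E\,\alpha(P_k)>2\gamma$. Since $\alpha\le1$, candidate (C) is good with probability at least $\gamma$.

Finally, suppose $\lambda>\eta$ and $\mathbb E\,\alpha(P_k)\le2\gamma$. Let $e$ be the error of (B), with $e:=0$ if (B) does not exist. Take a fresh context $y'$. The point $(z,y')$ has distribution $\mu$ and is independent of (B). If (B) is incorrect there, then some $(P_j,y,y')$ is a conflict by Observation 3. Each $P_j$ is independent of $(y,y')$, so
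$$\mathbb E\,e\le\sum_{j}\mathbb E\,\alpha(P_j)\le 2\gamma n=\eta^2 .$$
Thus $\Pr[e>2\eta]\le\eta/2$. Candidate (B) exists with probability $\lambda>\eta$, so it exists and is good with probability at least $\eta/2$.

Run $O(\gamma^{-1}\log(2/\delta))$ trials. Estimate every error to within $\eta$ and every $\alpha(P_k)$ to within $\gamma/4$. If some contraction has estimated error at most $3\eta$, return it. Otherwise no contraction is good, so some triple is. The triple with the largest estimate then has $\alpha\ge\gamma/2$, and Proposition 3 applies. ∎

We can now prove the main theorem.

**Theorem 1.** *There is an algorithm that, given membership queries to any concept $f$ and examples from any product distribution $\mu$, runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and with probability $1-\delta$ returns a faithful factorization with $\Pr_{\mu}[H\ne f]\le\epsilon$. The inputs to each of its gates have a product distribution that can be sampled in polynomial time.*

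*Proof.* Consider Algorithm 1. Let $\mu_t$ be the distribution of $x^t$ for $x\sim\mu$. The map $\pi_t$ replaces a block of variables by one bit computed from that block. By induction, $\mu_t$ is a product distribution. It can be sampled using one example and $t$ membership queries. A membership query to $f_t$ costs one query to $f$. So each call to Proposition 4 can be carried out.

Every restart stores a new rule, and every pass makes fewer than $n$ calls. There are thus at most $n^4$ calls, and all of them succeed with probability at least $1-\delta$. In that event, Proposition 2 shows that all rules are valid and that the output is faithful. If every contraction is correct on the trace of $x$, then $H(x)=f(x)$. So the error is at most $4\eta n=\epsilon$. ∎

**Algorithm 1: Factoring under a product distribution**

1. Start with no rules, and set $\eta:=\epsilon/(4n)$.
2. Set $t:=0$ and $f_0:=f$.
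3. While $|V_t|\ge2$:
   - Find a tight set $M\subseteq V_t$.
   - Apply Proposition 4 to $f_t$, $\mu_t$ and $M$, with failure probability $\delta/n^4$.
   - If it returns a variable $l$, store $(i,j\to l)$ for all distinct $i,j\in M$ and go to step 2.
   - Otherwise record the contraction, let $f_{t+1}$ be its quotient, and increase $t$.
4. Return the contractions recorded in the last pass.

It matters that $a^0$ and $a^1$ differ in at most one variable. This makes each $f_t$ an exact projection of $f$, even after contracting a set that is only approximately a module. Earlier approximations therefore never disturb the cancellation in Proposition 3, and one value of $\eta$ works at every depth.

## 6 Factoring From Membership and Equivalence Queries

An equivalence oracle may lead us to a conflict that is exponentially rare. We show that a single conflict still yields a forced variable when the stride is bounded.

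Suppose $S$ is a minimal nonempty set with $f(x\oplus S)=f(x)$. The projection of $f$ to $S$ through $x$ is then $\mathrm{AE}_{|S|}$ up to negations. Conversely, such a projection gives a minimal set. This yields another description of stride.

**Observation 4.** *For $c\ge1$, a concept $f$ has stride at most $c$ if and only if, for every $x$, each nonempty $S$ with $f(x\oplus S)=f(x)$ contains a nonempty $S'$ with $|S'|\le c$ and $f(x\oplus S')=f(x)$.*

**Proposition 5.** *A read-once formula whose gates have stride at most $c$ has stride at most $c$.*

*Proof.* By induction, it suffices to treat $f=F(h(x_K),x_{V\setminus K})$ where $F$ and $h$ have stride at most $c$. Let $S$ be a minimal nonempty set with $f(x\oplus S)=f(x)$.

Suppose flipping some nonempty subset of $S\cap K$ leaves $h$ unchanged. By minimality, that subset is $S$, and $S$ is minimal for $h$. Otherwise every nonempty subset of $S\cap K$ changes $h$, so minimality gives $|S\cap K|\le1$. Then $S$ corresponds to a minimal set for $F$ of the same size. In both cases $|S|\le c$. ∎

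**Proposition 6.** *If $f$ has stride at most $c$, then a forced variable can be computed from any conflict $(P,y,y')$ in time $n^{O(c)}$, using membership queries.*

*Proof.* Let $D$ be the set on which $y$ and $y'$ differ. We find either a forced variable or a conflict with a smaller set $D$. Repeating this at most $n$ times proves the claim.

For each $p\in P$ and $b\in\{0,1\}$, start at a member of $P$ on which $f_y=b$. Move toward $p$ by flipping between $1$ and $c$ of the variables on which the current point differs from $p$, keeping $f_y=b$. Let $q_{p,b}$ be the point at which no further move is possible. Let $P^*$ consist of $P$ and all assignments within distance $c$ of these six points.

Query $f$ on $P^*$ in every context $z=y\oplus S$ with $\emptyset\ne S\subsetneq D$ and $|S|\le2c$. Suppose some $f_z$ is not constant on $P^*$. On $P^*$, the functions $f_y$ and $f_{y'}$ are neither equal nor complementary. So $f_z$ is neither equal nor complementary to at least one of them. Two nonconstant functions related in this way take at least three pairs of values. This gives a conflict between $z$ and one of $y,y'$, and both are at distance less than $|D|$ from $z$.

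Otherwise each such $f_{y\oplus S}$ has a constant value $\varphi(S)$ on $P^*$. Fix any module $K\supseteq M$ and put $U:=D\cap K$. By Observation 2, the context $y^*:=y\oplus U$ is live and has the type of $y'$. In particular, $U\ne\emptyset$. If $|D|\le2c$, then liveness of $y^*$ implies $U=D$, and we return any member of $D$.

Now assume $|D|>2c$. Call a set *small* if it is a nonempty subset of $D$ with at most $c$ elements. We need two claims.

*Claim 1: For each $b$, there is a small $S\subseteq U$ with $\varphi(S)=b$.* Choose $p\in P$ with $f(p,y^*)=b$, and let $q:=q_{p,b}$. The distinct points $(q,y)$ and $(p,y^*)$ both have value $b$. By Observation 4, flipping some nonempty set of at most $c$ of their differing variables preserves the value at $(q,y)$. Write this set as $S_M\cup S$, with $S_M\subseteq M$ and $S\subseteq U$. The walk stopped at $q$, so $S\ne\emptyset$. Since $q\oplus S_M\in P^*$, we get $\varphi(S)=b$.

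*Claim 2: If $S\not\subseteq U$ and $S'\subseteq U$ are small, then $\varphi(S\cup S')=\varphi(S)$.* Write $y=(u,w)$ and $y\oplus(S\setminus U)=(u,w_0)$. The first context is live and the second is not. By Observation 2, $F(0,w_0)=F(1,w_0)$. Both $y\oplus S$ and $y\oplus(S\cup S')$ equal $w_0$ outside $K$, so both give this constant value.

Form a directed graph on the small sets, with an edge $S\to S'$ whenever
$$\varphi(S\cup S')=\varphi(S)\ne\varphi(S').$$
By the two claims, every $S\not\subseteq U$ has an edge to a subset of $U$. By Claim 2, edges from subsets of $U$ lead only to subsets of $U$. So any strongly connected component without outgoing edges consists of subsets of $U$. Return a variable from a set in such a component. The graph does not depend on $K$, so this variable is forced. ∎

**Theorem 2.** *Let $C$ be a gate class. If every concept in $C$ has stride at most $c$, then a faithful factorization with $H=f$ can be found for every $f\in\mathrm{RO}(C)$ in deterministic time $n^{O(c)}$, from membership and equivalence queries. Every hypothesis queried is faithful.*

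*If $C$ contains a concept of stride $c\ge3$, then $\Omega(n^{c-2})$ queries are necessary for infinitely many $n$. Hence exact factoring over $C$ takes polynomially many queries if and only if the strides in $C$ are bounded.*

*Proof.* For $c\ge3$, binary AND is a fragment of $\mathrm{AE}_c$. So the lower bound follows from Proposition 1.

For the upper bound, every projection of $f$ has stride at most $c$ by Proposition 5. We use justifying assignments as in [6]. A point $J$ *justifies* $i$ if $f(J)\ne f(J\oplus\{i\})$. Besides the rules, keep a set $R$, initially empty. For each $i\in R$, keep a justifying point $J_i$ that is zero outside $R$. Each pass starts from the projection $f_0$ that fixes $V\setminus R$ to zero.

At stage $t$ we have a justifying point $J_j$ of $f_t$ for each $j\in V_t$. Choose a tight set $M$ and any $i\in M$. The points $J_i$ and $J_i\oplus\{i\}$ have the form $(a^0,y)$ and $(a^1,y)$, labelled so that $f_t(a^b,y)=b$. This defines a contraction. Test it at $J_j$ and $J_j\oplus\{j\}$ for each $j\in V_{t+1}$.

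If a test fails, Observation 3 gives a conflict. Propositions 6 and 2 turn it into a new valid rule, and we start a new pass. If all tests succeed, then $\pi_t(J_j)$ justifies $j$ in $f_{t+1}$, because $\pi_t(J_j\oplus\{j\})=\pi_t(J_j)\oplus\{j\}$. We continue to stage $t+1$.

When the factorization is complete, it is faithful by Proposition 2, and we submit it to the oracle. Suppose the oracle returns $x$. If $f(x)=f_0(x^0)$, then some contraction is incorrect on the trace of $x$, and we obtain a new rule as before.

Otherwise, repeatedly change a $1$ of $x$ outside $R$ to $0$, as long as some such change preserves $f(x)$. At least one $1$ outside $R$ remains, since $f(x)\ne f_0(x^0)$. The final point justifies all the remaining ones, and we add those variables to $R$.

Every unsuccessful pass adds a rule or enlarges $R$. So there are at most $n^3+n$ passes. ∎

## 7 Efficient Learning

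We now combine the factorizations with learners for the gates.

### 7.1 PAC-Learning Under Product Distributions

Call a gate class *product-learnable* if it can be PAC-learned from membership queries and examples, under every product distribution, in time polynomial in the number of variables, $s$, $1/\epsilon$ and $1/\delta$.

**Theorem 3.** *A gate class $C$ is product-learnable if and only if $\mathrm{RO}(C)$ is. The learner for $\mathrm{RO}(C)$ runs the learner for $C$ fewer than $n$ times, as a black box. If the latter outputs concepts in $C$, the former outputs a formula over $C$.*

*Proof.* One direction follows from $C\subseteq\mathrm{RO}(C)$. For the other, apply Theorem 1 with parameters $\epsilon/2$ and $\delta/2$. By faithfulness, each $g_t$ lies in $C$ and has size at most $s$. We can answer membership queries to $g_t$ and sample the product distribution of its inputs. Learn a hypothesis $\hat g_t$ with parameters $\epsilon/(2n)$ and $\delta/(2n)$.

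Let $\hat H$ be $H$ with each $g_t$ replaced by $\hat g_t$, and with $f_m$ tabulated. If every $\hat g_t$ agrees with $g_t$ on the trace of $x$, then $\hat H(x)=H(x)$. So $\hat H$ has error at most $\epsilon$. The unary maps can be absorbed into the gates. ∎

A concept is *prime* if it has no module $K$ with $2\le|K|<|V|$.

**Corollary 1.** *A gate class is product-learnable if and only if the class of fragments of its prime members is.*

*Proof.* By Theorem 3, it suffices to write every $f$ as a read-once formula over prime fragments of $f$. Suppose $f=F(h(x_K),x_{V\setminus K})$ with $2\le|K|<|V|$. If $f$ depends on $x_K$, then some context exhibits $h$ as a fragment of $f$. Two adjacent points with different values of $h$ exhibit $F$ as a fragment. If $f$ ignores $x_K$, take $h$ constant and let $F$ ignore its first input. Both $F$ and $h$ have fewer variables than $f$, so induction applies. ∎

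Even under the uniform distribution, internal wires can be extremely biased. Jackson's DNF learner [13] assumes biases bounded away from $0$ and $1$, so we include a version without that assumption. It keeps his boosting argument. It replaces his Fourier search by the sequential low-rank truncation used for tensor trains [16] and in quantum state learning [17].

**Proposition 7.** *DNF formulas with $s$ terms are learnable in polynomial time from membership queries and examples under every product distribution.*

*Proof.* Let $g$ be the target, on $m$ variables, with value $1$ for true and $-1$ for false. By estimating biases, obtain an explicit product distribution $\nu$ of full support within total variation distance $\epsilon/4$ of the true one. Expectations and norms below refer to $\nu$. Arithmetic is carried out to polynomially many bits. Put $\gamma:=\epsilon/(4s+2)$.

*Finding a correlated function.* Suppose we can query a function $\Psi$ with $|\Psi|\le1$, and $|\langle\Psi,T\rangle|\ge\gamma$ for some conjunction $T$. We find $\phi$ with $\|\phi\|=1$ and $\langle\Psi,\phi\rangle\ge\gamma/2$.

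Let $\tau:=\gamma/(8m)$, and let $W_0$ be the space of constants. Given $W_{j-1}$, take an orthonormal basis $(\psi_a)$ of $W_{j-1}\otimes L^2(\nu_j)$. These are functions of the first $j$ variables. For independent prefixes $x,x'$ and suffix $z$, set
$$\Gamma_{ab}:=\mathbb E[\psi_a(x)\psi_b(x')\Psi(x,z)\Psi(x',z)].$$
This matrix is positive semidefinite, and its trace is at most $1$ by Bessel's inequality. Each entry is the mean of a variable with variance at most $1$. So sampling gives a symmetric estimate within $\tau^2/2$ in operator norm. Let $W_j$ be spanned by its eigenvectors with eigenvalue at least $\tau^2$. Then $\dim W_j\le2/\tau^2$. On the discarded subspace, the quadratic form of $\Gamma$ is at most $(2\tau)^2$ on unit vectors.

Let $\Psi_j$ be the orthogonal projection of $\Psi$ onto $W_j\otimes L^2(\nu_{>j})$. Write $T=T'(x)T''(z)$, and let $\theta$ be the projection of $T'$ onto the discarded subspace. Then
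$$|\langle\Psi_{j-1}-\Psi_j,T\rangle|=|\langle\Psi,\theta\otimes T''\rangle|\le(\theta^{\top}\Gamma\theta)^{1/2}\le2\tau .$$
Hence $\|\Psi_m\|\ge\gamma-2m\tau=3\gamma/4$. Estimate the coefficient vector of $\Psi_m$ to within $\gamma/8$ and normalize it to obtain $\phi$. This function is evaluated by a product of $m$ matrices of polynomial size.

*Boosting.* Let $\ell(t)$ equal $1/2-t$ for $t\le0$, $(1-t)^2/2$ for $0\le t\le1$, and $0$ for $t\ge1$. Keep a real function $G$, initially zero, with weights $\omega:=-\ell'(gG)\in[0,1]$. Estimate the error of $\mathrm{sign}(G)$ to within $\epsilon/8$, and output it if the estimate is at most $5\epsilon/8$. Otherwise $\mathbb E\,\omega\ge\epsilon/2$.

The terms $T_k$ of $g$ satisfy $g\cdot(2\sum_kT_k-1)\ge1$. Multiplying by $\omega$ and averaging shows that $|\langle\omega g,T\rangle|\ge\gamma$ for some conjunction $T$, possibly empty. Find $\phi$ for $\Psi:=\omega g$ and add $(\gamma/2)\phi$ to $G$. Since $\ell'$ is $1$-Lipschitz, $\mathbb E\,\ell(gG)$ decreases by at least $\gamma^2/8$. It starts at $1/2$ and is nonnegative, so there are at most $4/\gamma^2$ rounds. ∎

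Halfspaces [18], and symmetric functions and XORs of terms [19], are exactly learnable and hence product-learnable [2]. A finite union of learnable classes is learned by trying each learner with a time limit and testing the results. Theorem 3 now gives the following.

**Corollary 2.** *Read-once formulas of any depth whose gates are DNFs, CNFs, halfspaces, symmetric functions or XORs of terms are product-learnable. Read-once formulas with arbitrary gates of fan-in $k$ are learnable in the same model in time $\mathrm{poly}(n,2^k,1/\epsilon,1/\delta)$.*

The last bound is polynomial for $k=O(\log n)$. The exact learner of [8] uses $O(n^{k+2})$ membership queries.

### 7.2 Shared Wires

Because Theorem 3 applies to every gate class, it can be iterated to reach circuits that are not read-once. Call a variable or gate *shared* if its fan-out is at least two.

**Corollary 3.** *Fix $k$ and a product-learnable gate class $C$. Read-once compositions of any number of circuits over $C$, each with at most $k$ shared nodes, are product-learnable.*

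*Proof.* For a gate class $L$, let $B(L)$ consist of $L$ and all concepts having a variable whose two restrictions lie in $L$. Measure size by the larger restriction. This is a gate class. If $L$ is product-learnable, so is $B(L)$: try each variable, learn both restrictions under a time limit, and test the results. By Theorem 3, the classes $L_0:=\mathrm{RO}(C)$ and $L_k:=\mathrm{RO}(B(L_{k-1}))$ are product-learnable.

We show by induction that a circuit with at most $k$ shared nodes lies in $L_k$. A circuit without shared nodes lies in $L_0$. Otherwise, choose a shared node $v$ with no shared node below it. The part below $v$ is a read-once formula that affects the output only through $v$. Replace it by a fresh variable. Fixing that variable leaves a circuit over $C$ with at most $k-1$ shared nodes, so the resulting concept is in $B(L_{k-1})$. The original circuit is therefore in $L_k$. Finally, $L_k$ is closed under read-once composition. ∎

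### 7.3 Exact Learning

**Theorem 4.** *Let $C$ be a gate class of bounded stride that is exactly learnable in polynomial time from membership and equivalence queries. Then so is $\mathrm{RO}(C)$.*

*Proof.* Run the algorithm of Theorem 2. When it proposes a factorization $H$, start one learner for each gate $g_t$, which lies in $C$ by faithfulness. Run each learner until it has a hypothesis $\hat g_t$. Submit the assembled concept $\hat H$ to the equivalence oracle, and stop if the answer is 'yes'.

Given a counterexample $x$, compute its trace. If $H(x)\ne f(x)$, pass $x$ to the factoring algorithm. Otherwise $H(x)\ne\hat H(x)$, so some $\hat g_t$ differs from $g_t$ at $x^t_{M_t}$. Pass this point to the corresponding learner and repeat. Every learner receives correct answers, and $O(n^4)$ learners are started in total. ∎

The theorem allows any mixture of the following gates, with $c$, $d$ and $q$ fixed.

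- Any learnable class of unate gates. These have stride $1$, since $\mathrm{AE}_e$ is not unate for $e\ge2$.
- Gates of fan-in $c$, which have stride at most $c$.
- Polynomials of degree $d$ over $\mathbb F_2$. These have stride at most $d+1$, since $\mathrm{AE}_e$ has degree $e-1$.
- Functions of a weighted sum modulo $q$. These have stride at most $q$, since any $q$ integers have a nonempty subset with sum divisible by $q$.

The last three classes are learnable by [19].

## 8 Conclusion

Table 2 collects the results. Under product distributions, a learner need not be told anything about how its target is divided into components. For exact factoring, large all-equal functions are the only obstruction.

| Setting | Gate class | Cost of faithful factoring | Consequence for learning |
|---|---|---|---|
| Product distribution, membership queries | any | $\mathrm{poly}(n,1/\epsilon)$ | learnable gates give learnable formulas |
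| Exact, membership and equivalence queries | largest stride $c$ | $n^{O(c)}$, and $\Omega(n^{c-2})$ for $c\ge3$ | learnable gates give learnable formulas |
| Exact, membership and equivalence queries | unbounded stride | superpolynomial | none claimed |

*Table 2. The cost of not knowing the components.*

The lower bound concerns factoring, and does not rule out learning by other means. Symmetric gates have unbounded stride, yet read-once formulas over them are exactly learnable [8]. The polynomials in our upper bounds have large degree, which we have not tried to reduce. Apart from the sharing allowed in Corollary 3, each component must communicate through a single bit.

## References

1. B. Caulfield, S. A. Seshia. Modularity in query-based concept learning. arXiv:1911.02714, 2019.
2. D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.
3. R. L. Ashenhurst. The decomposition of switching functions. *International Symposium on the Theory of Switching*, 1957.
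4. J. C. Bioch. The complexity of modular decomposition of Boolean functions. *Discrete Applied Mathematics* 149, 2005.
5. D. Angluin, L. Hellerstein, M. Karpinski. Learning read-once formulas with queries. *J. ACM* 40, 1993.
6. N. Bshouty, T. Hancock, L. Hellerstein, M. Karpinski. An algorithm to learn read-once threshold formulas, and transformations between learning models. *Computational Complexity* 4, 1994.
7. T. Hancock, L. Hellerstein. Learning read-once formulas over fields and extended bases. *COLT*, 1991.
8. N. Bshouty, T. Hancock, L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *JCSS* 50, 1995.
9. T. Hancock, M. Golea, M. Marchand. Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning* 16, 1994.
10. R. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning* 14, 1994.
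11. A. Bogdanov, B. Wang. Learning and testing variable partitions. *ITCS*, 2020.
12. L. Henry, T. Neele, M. R. Mousavi, M. Sammartino. A detailed account of compositional automata learning through alphabet refinement. arXiv:2504.16624, 2025.
13. J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS* 55, 1997.
14. M. Habib, C. Paul. A survey of the algorithmic aspects of modular decomposition. *Computer Science Review* 4, 2010.
15. E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. *JCSS* 68, 2004.
16. I. Oseledets. Tensor-train decomposition. *SIAM J. Scientific Computing* 33, 2011.
17. A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. *STOC*, 2025.
18. W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, MIT Press, 1994.
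19. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM* 47, 2000.
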